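# When is Data Worthless? On the VC Dimension of Nearly Orthogonal Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of $M$ Boolean hypotheses shatters at most $\log_2M$ points. When the hypotheses are pairwise orthogonal, the known lower bound is half of that. We close this gap: if all pairwise correlations are at most $M^{-\eta}$ for some fixed $\eta>0$, then a random set of $(1-o(1))\log_2M$ points is shattered, and every labeling of it is explained by nearly the same number of hypotheses. It follows that the largest orthogonal class of VC dimension $v$ has $2^{v+o(v)}$ members, and that every Hadamard matrix has asymptotically maximal VC dimension. So do the quadratic residues of a finite field, as conjectured by McDonald, Sahay and Wyman. The proof uses moment identities like the one behind the *expected diameter* of Raviv, Jain and Bruck, for two random hypotheses and for many.

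## I. Introduction

Suppose that an unknown function belongs to a class of $M$ hypotheses, every two of which disagree on half of the inputs. A random labeled point discards about half of the candidates, so one expects the first $\log_2M$ points to be useless for prediction. This is easy to prove for a *typical* labeling. However, there are almost $M$ labelings, and an exceptional one might single out a hypothesis, or fit none at all.

Whether exceptional labelings exist is a question about the VC dimension, the largest size of a set on which every labeling is realized. The parity functions form an orthogonal class of VC dimension $\log_2M$. For a general orthogonal class, Gottlieb, Kontorovich and Mossel [3] proved a lower bound of about $\frac12\log_2M$. The same factor of two appears for the translates of the squares in $\mathbb F_q$. There, McDonald, Sahay and Wyman [4] proved a lower bound of $(\frac12-o(1))\log_2q$, and conjectured that the truth is $(1-o(1))\log_2q$.

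The question is related to the work of Raviv, Jain and Bruck [1]. They measure the quality of a dataset by its expected diameter, the mean distance between two random consistent hypotheses. Their main tool is an exchange of expectations, which identifies the average correlation of two hypotheses with the Fourier weight of the mean hypothesis. This identity also appears when we bound correlations among hypotheses, and our moment computation applies a similar exchange to a large constant number of them.

*Our Contribution.* After deriving the required identities (Section III), we show that pairwise distances of at least $\frac12-M^{-\Omega(1)}$ rule out exceptional labelings of $(1-o(1))\log_2M$ random points (Theorem 1 in Section IV). No algebraic structure is assumed, and nothing is assumed about triples or larger tuples of hypotheses.

In Section V we deduce the optimal exponent in the packing bound at distance $\frac12$, the optimal bound on the statistical query dimension in terms of the VC dimension, and an asymptotically tight spectral lower bound on the VC dimension. Section VI treats quadratic residues. The conjecture of [4] follows from Theorem 1, and a separate argument sharpens it to $\log_2q-\log_2\log_2q-O(1)$.

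Our method requires polynomially small correlations. We do not determine the exponent when the correlations are only bounded by a small constant, a case that the bound of [3] also covers.

## II. Preliminaries

Let $\Omega$ be a probability space, and let $\mathcal H$ be a set of $M$ measurable functions $h:\Omega\to\{\pm1\}$. Write $\langle h_1,h_2\rangle\triangleq\mathbb E_x\,h_1(x)h_2(x)$, so that $d(h_1,h_2)\triangleq\frac{1-\langle h_1,h_2\rangle}{2}$ is the probability of disagreement.

For points $x_1,\ldots,x_k$ and labels $\mathbf y\in\{\pm1\}^k$, the *version space* $\mathcal H(\mathbf y)$ consists of those $h\in\mathcal H$ with $h(x_i)=y_i$ for all $i\in[k]$. The points are *shattered* if no version space is empty, and $\operatorname{vc}(\mathcal H)$ is the largest size of a shattered set. Logarithms are in base two, and random hypotheses are uniform and independent.

**Definition 1** ([1])**.** The *expected diameter* of a nonempty set $\mathcal A\subseteq\mathcal H$ is $\mathbb E_{h_1,h_2\in\mathcal A}\,d(h_1,h_2)$. The expected diameter of a dataset is that of its version space.

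**Definition 2.** The class $\mathcal H$ is *$\gamma$-separated* if $\langle h_1,h_2\rangle\le\gamma$ for all distinct $h_1,h_2\in\mathcal H$.

### A. Why a Factor of Two?

For an orthogonal class and $k$ random points, a second moment computation shows that a random labeling has an empty version space with probability at most $2^k/M$. A union bound over the $2^k$ labelings then requires $4^k<M$.

This probability estimate cannot be improved. For parities, the points are linearly dependent with probability of order $2^k/M$, and then at least half of the labelings are missing. Parities nevertheless shatter $\log M$ points, because these failures occur together. Our proof therefore splits the deviation of $|\mathcal H(\mathbf y)|$ from its mean into two parts. One part is bounded for all labelings at once, and only the other goes through a union bound.

### B. Previous Work

Haussler's packing theorem [2] bounds the size of an orthogonal class of VC dimension $v$ by $e(v+1)(4e)^v$. This was improved to $100\cdot4^v$ in [3, Thm. 3.1], by combining a collision estimate with the Sauer–Shelah lemma. This bound, and that of [4] for quadratic residues, are the best ones known to us. The analogue of the conjecture of [4] for random subsets of a group was proved in [5].

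When $\mathcal H$ consists of parities and $\Omega$ is the uniform cube, Theorem 1 says that a random linear hash function fills all buckets evenly. This special case is known: surjectivity was proved in [7], and uniformity in the $\ell_\infty$ norm in [8]. Both proofs rely on linearity.

Several of our ingredients are classical. Lemma 1 is the Johnson bound, and Lemma 2 is the collision estimate of the leftover hash lemma [9], also used in [3]. Sorting the terms of a moment by their rank is familiar from the study of random linear codes [10]. The polynomial argument in Appendix A follows Nisan and Szegedy [11].

### C. Mathematical Background

*Fourier Analysis and Cosets [12] (Sections III and IV).* A function $g:\{\pm1\}^m\to\mathbb R$ expands as $g=\sum_{I\subseteq[m]}\hat g(I)\chi_I$, where $\chi_I(\mathbf u)=\prod_{a\in I}u_a$. We identify subsets of $[m]$ with vectors in $\mathbb F_2^m$. For a subspace $W$, the partial sum $\sum_{I\in W}\hat g(I)\chi_I(\mathbf u)$ is the average of $g$ over the coset
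$$\{\mathbf u' : \chi_I(\mathbf u')=\chi_I(\mathbf u)\text{ for all }I\in W\}.$$

*Polynomials (Appendix A).* If $G:\{0,1\}^t\to\mathbb R$ has degree at most $D$, then its average over the vectors of weight $i$ is a polynomial in $i$ of degree at most $D$. Markov's polynomial inequality states that if a polynomial $p$ of degree at most $D$ maps $[0,t]$ into an interval of length $\Delta$, then $|p'|\le D^2\Delta/t$ on $[0,t]$. See [11] for both facts.

*Character Sums and Concentration (Section VI and Appendix B).* Let $\psi$ be the quadratic character of $\mathbb F_q$, with $q$ odd. Weil's bound [13, Thm. 5.41] gives $|\sum_x\prod_{i=1}^j\psi(x-a_i)|\le(j-1)\sqrt q$ for distinct $a_1,\ldots,a_j$.

By Hoeffding's inequality [14], the average of $n$ signs sampled without replacement deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$. By the moment form of Bernstein's inequality [15, Ch. 2], a binomial or Poisson variable $Z$ of mean $\nu$ satisfies $\|Z-\nu\|_m\le C_1(\sqrt{m\nu}+m)$ for even $m$. Here $\|\cdot\|_m$ is the $L_m$ norm and $C_1$ is an absolute constant.

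## III. Basic Relations

Let $\mathcal H$ be $\gamma$-separated, with $\gamma>0$. For nonempty $\mathcal A\subseteq\mathcal H$ let $H(x)\triangleq\mathbb E_{h\in\mathcal A}h(x)$. The identity of [1] reads
$$\mathbb E_xH(x)^2=\mathbb E_{h_1,h_2\in\mathcal A}\langle h_1,h_2\rangle=1-2\,\mathbb E_{h_1,h_2\in\mathcal A}\,d(h_1,h_2),\tag{1}$$
and separation bounds the middle term by $\gamma+1/|\mathcal A|$. Thus large subsets have a small mean hypothesis, and cannot be correlated with any one function.

**Lemma 1.** Let $\theta\triangleq\sqrt{2\gamma}$ and $\beta\triangleq\frac{2}{\gamma M}$. Every $F:\Omega\to\{\pm1\}$ satisfies $\Pr_h(|\langle h,F\rangle|\ge\theta)\le\beta$.

*Proof.* Let $\mathcal A=\{h:\langle h,F\rangle\ge\theta\}$. If $\mathcal A$ is nonempty, then (1) and the Cauchy–Schwarz inequality give
$$2\gamma\le\langle H,F\rangle^2\le\mathbb E_xH(x)^2\le\gamma+1/|\mathcal A|.$$
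Hence $|\mathcal A|\le1/\gamma$. The same holds for $-F$. ∎

From now on $x_1,\ldots,x_k$ are independent random points, and $\mathbb E_{\mathbf x}$ denotes expectation over them. The normalized size of a version space is
$$P(\mathbf y)\triangleq\frac{2^k|\mathcal H(\mathbf y)|}{M}=\mathbb E_h\prod_{i=1}^k(1+y_ih(x_i)),$$
whose Fourier coefficients are $\hat P(S)=\mathbb E_h\prod_{i\in S}h(x_i)$. In particular, $\hat P(\varnothing)=1$.

**Lemma 2.** $\mathbb E_{\mathbf x}\sum_{S\ne\varnothing}\hat P(S)^2\le 2^k/M+(1+\gamma)^k-1$.

*Proof.* Exchanging expectations as in (1) gives $\mathbb E_{\mathbf x}\hat P(S)^2=\mathbb E_{h_1,h_2}\langle h_1,h_2\rangle^{|S|}$. The sum over all $S$ is $\mathbb E_{h_1,h_2}(1+\langle h_1,h_2\rangle)^k$. Equal pairs contribute $2^k/M$, and distinct pairs at most $(1+\gamma)^k$. ∎

The same exchange applies to products of more coefficients. For a tuple $\mathbf h=(h_1,\ldots,h_m)$, define
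$$g_{\mathbf h}(\mathbf u)\triangleq2^m\Pr_x\big(h_a(x)=u_a\text{ for all }a\in[m]\big).$$
This function is nonnegative, has mean one, and satisfies $\hat g_{\mathbf h}(I)=\mathbb E_x\prod_{a\in I}h_a(x)$. Given $S_1,\ldots,S_m\subseteq[k]$, let $I_i\triangleq\{a: i\in S_a\}$. Thus the $S_a$ are the rows of an $m\times k$ binary matrix, and the $I_i$ are its columns. Since the points are independent,
$$\mathbb E_{\mathbf x}\prod_{a=1}^m\hat P(S_a)\chi_{S_a}(\mathbf y)=\mathbb E_{\mathbf h}\prod_{i=1}^ky_i^{|I_i|}\,\hat g_{\mathbf h}(I_i).\tag{2}$$

## IV. Fourier Analytic Estimation of All Version Spaces

We begin with a bound on the values of functions such as $g_{\mathbf h}$. Let $\mathcal F$ be a family of nonempty subsets of $[m]$. A *chain* in $\mathcal F$ is a sequence of members, each of which contains an element that lies in none of its predecessors. The *height* of $\mathcal F$ is the largest length of a chain.

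**Lemma 3** (*The Height Lemma*)**.** Let $\mathcal F$ have height $\rho$, and let $g=1+\sum_{I\in\mathcal F}c_I\chi_I$ be nonnegative on $\{\pm1\}^m$.

(a) $\max g\le2^\rho$.

(b) For every $\ell\in\mathbb N$ and $\kappa>1$ there is $K=K(\ell,\kappa)\in\mathbb N$, independent of $m$, such that if $\rho\le\ell$ and $|\mathcal F|>K$, then $\max g\le\kappa\,2^{\rho-1}$.

The proof appears in Appendix A. Part (a) is tight when $\mathcal F\cup\{\varnothing\}$ is a subspace. Part (b) saves almost a factor of two whenever $\mathcal F$ is large for its height. Raised to the power $k$, this saving will pay for the union bound over labelings.

Fix $\delta,\eta,\epsilon\in(0,1)$, let $\gamma=M^{-\eta}$, and let $1\le k\le(1-\delta)\log M$. Decreasing $\eta$ only weakens the separation assumption, so we may assume that $\eta\le\delta/2$. With $\ell\triangleq\lceil1/\eta\rceil$ we have
$$2^k\le\gamma^{-\ell},\qquad 2^k/M\le\gamma^2,\qquad 2^k\beta\le2\gamma.\tag{3}$$
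Choose the following constants, in this order:
$$\kappa\triangleq2^{1/(2\ell)},\quad K\triangleq K(\ell,\kappa),\quad R\triangleq K+3\ell(K+2)+3,\quad r\triangleq4\ell R+4,\quad m\triangleq2r.$$
In this section, implied constants depend only on $\delta,\eta,\epsilon$, and $M$ is large in terms of these. In particular, since $k\le\log M$, the quantity $\tau\triangleq2^m\theta$ satisfies
$$k\tau\le\gamma^{1/3}\le1.\tag{4}$$

Now expand
$$(P(\mathbf y)-1)^r=\sum_{S_1,\ldots,S_r\ne\varnothing}\ \prod_{a=1}^r\hat P(S_a)\chi_{S_a}(\mathbf y)=\mathrm{Lo}(\mathbf y)+\mathrm{Hi}(\mathbf y),\tag{5}$$
where $\mathrm{Lo}$ collects the terms in which $S_1,\ldots,S_r$ have rank at most $R$ over $\mathbb F_2$, and $\mathrm{Hi}$ collects the rest. The terms of low rank are few enough to be bounded one by one.

**Lemma 4.** With probability $1-O(k\sqrt\gamma)$, all labelings $\mathbf y$ satisfy $|\mathrm{Lo}(\mathbf y)|\le2^{rR}\gamma$.

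*Proof.* By (3), the bound in Lemma 2 is $O(k\gamma)$. Hence, with the stated probability, $|\hat P(S)|\le\gamma^{1/4}$ for all $S\ne\varnothing$. An $r\times k$ matrix of rank at most $R$ is the product of an $r\times R$ matrix and an $R\times k$ matrix, so $\mathrm{Lo}$ has at most $2^{rR}2^{kR}$ terms. Therefore
$$|\mathrm{Lo}(\mathbf y)|\le2^{rR}\gamma^{-\ell R}\gamma^{r/4}=2^{rR}\gamma.\qquad∎$$

We turn to the second moment of $\mathrm{Hi}(\mathbf y)$ for a fixed $\mathbf y$. Call an $m\times k$ binary matrix *admissible* if it has no zero row, and both its first $r$ rows and its last $r$ rows have rank greater than $R$. By (2),
$$\mathbb E_{\mathbf x}\mathrm{Hi}(\mathbf y)^2=\mathbb E_{\mathbf h}Q(\mathbf h),\qquad Q(\mathbf h)\triangleq\sum_{(I_1,\ldots,I_k)\text{ admissible}}\ \prod_{i=1}^ky_i^{|I_i|}\hat g_{\mathbf h}(I_i).\tag{6}$$
Let $\mathcal F_{\mathbf h}\triangleq\{I\ne\varnothing:|\hat g_{\mathbf h}(I)|\ge\theta\}$ be the family of large correlations in $\mathbf h$. The absolute values of all other nonconstant coefficients of $g_{\mathbf h}$ sum to at most $\tau$.

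**Lemma 5.** Every tuple $\mathbf h$ satisfies the following.

(a) $|Q(\mathbf h)|=O\big((\max g_{\mathbf h})^k\big)$.

(b) If $|\mathcal F_{\mathbf h}|\le K$, then $|Q(\mathbf h)|\le\gamma\,2^{-k}$.

*Proof.* (a) Admissibility depends only on the column space $U=\operatorname{span}\{I_1,\ldots,I_k\}$. It says that no coordinate vanishes on $U$, and that the projections of $U$ to the two halves of $[m]$ have dimension greater than $R$.

By Möbius inversion over the subspaces of $\mathbb F_2^m$, the indicator of this property equals $\sum_{W\supseteq U}\alpha_W$, with coefficients $\alpha_W$ that depend only on $r$ and $R$. Since $W\supseteq U$ if and only if every $I_i$ lies in $W$, we obtain
$$Q(\mathbf h)=\sum_W\alpha_W\prod_{i=1}^k\Big(\sum_{I\in W}\hat g_{\mathbf h}(I)\,\chi_I(y_i,\ldots,y_i)\Big).$$
Each inner sum is an average of $g_{\mathbf h}$ over a coset, and so lies in $[0,\max g_{\mathbf h}]$. As $\sum_W|\alpha_W|=O(1)$, part (a) follows.

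(b) The columns of an admissible matrix span more than $R$ dimensions, and those in $\mathcal F_{\mathbf h}\cup\{\varnothing\}$ span at most $K$. Hence at least $R-K$ columns lie outside $\mathcal F_{\mathbf h}\cup\{\varnothing\}$. Also, $\sum_I|\hat g_{\mathbf h}(I)|\le1+K+\tau\le2^{K+1}$. Choosing the positions of $R-K$ such columns and taking absolute values, we get from (3) and (4) that
$$|Q(\mathbf h)|\le(k\tau)^{R-K}\,2^{(K+1)k}\le\gamma^{\ell(K+2)+1}\gamma^{-\ell(K+1)}=\gamma^{\ell+1}\le\gamma\,2^{-k}.\qquad∎$$

**Lemma 6.** Every labeling $\mathbf y$ satisfies $\mathbb E_{\mathbf x}\mathrm{Hi}(\mathbf y)^2=O(\sqrt\gamma\,2^{-k})$.

*Proof.* We first show that for $1\le\rho\le m$,
$$\Pr_{\mathbf h}(\mathcal F_{\mathbf h}\text{ has height }\rho)=O(\beta^\rho).\tag{7}$$
Fix a chain $J_1,\ldots,J_\rho$ of subsets of $[m]$, and an element $a\in J_\rho$ that lies in no earlier set. Condition on all hypotheses except $h_a$. This determines whether $J_1,\ldots,J_{\rho-1}$ belong to $\mathcal F_{\mathbf h}$. Moreover, $\hat g_{\mathbf h}(J_\rho)=\langle h_a,F\rangle$ for a fixed Boolean function $F$, so $J_\rho\in\mathcal F_{\mathbf h}$ with probability at most $\beta$ by Lemma 1. By induction, the whole chain lies in $\mathcal F_{\mathbf h}$ with probability at most $\beta^\rho$. There are at most $2^{m^2}$ chains of length $\rho$, which proves (7).

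Next, let
$$\tilde g\triangleq1+\frac1{1+\tau}\sum_{I\in\mathcal F_{\mathbf h}}\hat g_{\mathbf h}(I)\chi_I.$$
Then $0\le g_{\mathbf h}\le(1+\tau)\tilde g$, so Lemma 3 applies to $\tilde g$. Since $(1+\tau)^k\le e$ by (4), Lemma 5(a) gives $|Q(\mathbf h)|=O((\max\tilde g)^k)$. We split the expectation in (6) according to the size of $\mathcal F_{\mathbf h}$ and its height $\rho\le m$.

1. Tuples with $|\mathcal F_{\mathbf h}|\le K$ contribute at most $\gamma2^{-k}$, by Lemma 5(b).

2. Tuples with $|\mathcal F_{\mathbf h}|>K$ and a given height $\rho>\ell$ contribute, by (7), Lemma 3(a) and (3),
$$O\big((2^k\beta)^\rho\big)=O(\gamma^{\ell+1})=O(\gamma\,2^{-k}).$$

3. Tuples with $|\mathcal F_{\mathbf h}|>K$ and a given height $1\le\rho\le\ell$ contribute, by (7), Lemma 3(b) and (3),
$$O\big((2^k\beta)^\rho\,\kappa^k\,2^{-k}\big)=O\big(\gamma\cdot\gamma^{-1/2}\cdot2^{-k}\big).$$

Summing these $O(1)$ contributions proves the lemma. ∎

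By Lemma 6 and a union bound, the probability that $|\mathrm{Hi}(\mathbf y)|>\epsilon^r/2$ for some $\mathbf y$ is $O(\sqrt\gamma)$. By Lemma 4, for large $M$ the probability that $|\mathrm{Lo}(\mathbf y)|>\epsilon^r/2$ for some $\mathbf y$ is $O(k\sqrt\gamma)$. Both probabilities tend to zero. Outside these two events, (5) gives $|P(\mathbf y)-1|\le\epsilon$ for every $\mathbf y$, and we have proved our main result.

**Theorem 1.** For all $\delta,\eta,\epsilon\in(0,1)$ there is $M_0$ with the following property. Let $\mathcal H$ be an $M^{-\eta}$-separated class of $M\ge M_0$ hypotheses on any probability space, and let $k\le(1-\delta)\log M$. Then, with probability at least $1-\epsilon$ over $k$ independent random points,
$$(1-\epsilon)\frac M{2^k}\le|\mathcal H(\mathbf y)|\le(1+\epsilon)\frac M{2^k}\qquad\text{for every }\mathbf y\in\{\pm1\}^k.$$
In particular, $\operatorname{vc}(\mathcal H)=(1-o(1))\log M$ as $M\to\infty$ with $\eta$ fixed.

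By (1), such points yield a dataset of expected diameter $\frac12-o(1)$ however they are labeled, and $\frac12$ is the largest possible value.

Theorem 1 can also be read with points and hypotheses exchanged. Each point hashes $\mathcal H$ to one bit, with collision probability at most $\frac{1+\gamma}{2}$. The theorem says that $k$ independent bits of this kind are nearly uniform in the $\ell_\infty$ sense.

## V. Packing Bounds and Structured Matrices

Let $M(\alpha,v)$ be the largest size of a class of VC dimension at most $v$ whose pairwise distances are at least $\alpha$, over all probability spaces.

**Corollary 1.** For every fixed $c>0$, as $v\to\infty$,
$$2^v\le M(\tfrac12,v)\le M(\tfrac12-2^{-cv},v)\le2^{v+o(v)}.$$

*Proof.* The parities on $v$ bits give the lower bound. For the upper bound, fix $\delta\in(0,1)$ and suppose that such a class has at least $M=\lceil2^{(1+\delta)v}\rceil$ members. Keep exactly $M$ of them. For large $v$, their correlations are at most $2\cdot2^{-cv}\le M^{-\min(c,1)/3}$, and $v+1\le(1-\delta/3)\log M$. By Theorem 1 they shatter $v+1$ points, a contradiction. ∎

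The *statistical query dimension* of a class, a notion that originates in [6], is the largest $M$ for which the class contains $M$ hypotheses with pairwise correlations at most $1/M$ in absolute value. Applying Theorem 1 to these hypotheses gives the following bound, which is tight for parities.

**Corollary 2.** Under every distribution, a class of VC dimension $v$ has statistical query dimension at most $2^{v+o(v)}$.

Separation can also be replaced by a spectral assumption. We view the rows of a sign matrix as hypotheses on its columns, which carry the uniform distribution.

**Corollary 3.** If $A\in\{\pm1\}^{n_1\times n_2}$ has spectral norm at most $\sigma\sqrt{n_1n_2}$, then its rows have VC dimension at least $(2-o(1))\log(1/\sigma)$ as $\sigma\to0$.

*Proof.* Fix $c\in(0,\frac12)$ and let $\gamma=\sigma^c$. Every row $h$ satisfies
$$\sum_{h'}\langle h,h'\rangle^2=\frac{\|Ah\|_2^2}{n_2^2}\le\sigma^2n_1.$$
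Hence at most $\sigma^2n_1/\gamma^2$ rows, including $h$ itself, have correlation greater than $\gamma$ with $h$. A greedy choice therefore yields a $\gamma$-separated set of $M=\lceil\sigma^{2c-2}\rceil$ rows. For small $\sigma$ we have $M\le\sigma^{-2}$, and so $\gamma\le M^{-c/2}$. Theorem 1 gives VC dimension at least $(2-2c-o(1))\log(1/\sigma)$, and $c$ is arbitrary. ∎

In particular, every Hadamard matrix of order $n$ has VC dimension $(1-o(1))\log n$. Since the VC dimension never exceeds $\log n$, the constant $2$ in Corollary 3 is optimal.

The same conclusion holds for the vertex neighborhoods of any regular $n$-vertex graph whose degree is $n/2\pm n^{1/2+o(1)}$ and whose nontrivial eigenvalues are at most $n^{1/2+o(1)}$ in absolute value. Indeed, the $\pm1$ adjacency matrix of such a graph has norm at most $n^{1/2+o(1)}$.

## VI. The Case of Quadratic Residues

For an odd prime power $q$ and $a\in\mathbb F_q$, let $h_a(x)=\psi(x-a)$ for $x\ne a$, and give $h_a(a)$ either sign. The class $\mathcal H_q=\{h_a\}$ describes the translates of the squares, with or without zero. For $q\equiv1\pmod4$ it describes the neighborhoods in the Paley graph.

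For distinct $a_1,\ldots,a_j$, Weil's bound gives
$$\Big|\mathbb E_x\prod_{i=1}^jh_{a_i}(x)\Big|\le\frac{2j}{\sqrt q}.\tag{8}$$
The case $j=2$ and Theorem 1 show that $\operatorname{vc}(\mathcal H_q)=(1-o(1))\log q$, which is the conjecture of [4].

The error term in Theorem 1 decays slowly, because $K$ is very large. In $\mathcal H_q$, however, (8) excludes large correlations among logarithmically many distinct hypotheses. This makes the Height Lemma unnecessary, and allows moments of logarithmic order. The analysis in Appendix B yields the following.

**Theorem 2.** There is an absolute constant $C$ such that for all sufficiently large odd prime powers $q$,
$$\log q-\log\log q-C\le\operatorname{vc}(\mathcal H_q)\le\log q.$$

For comparison, by the coupon collector's problem, $q$ independent random hypotheses cease to shatter a given set once its size exceeds $\log q-\log\log q+O(1)$.

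## Appendix A. Proof of the Height Lemma

For $B\subseteq[m]$, let $g_B$ be the average of $g$ over the coordinates in $B$, and let $\mathcal F_B\triangleq\{I\in\mathcal F:I\cap B=\varnothing\}$. Then $g_B=1+\sum_{I\in\mathcal F_B}c_I\chi_I$, and $g_B$ is nonnegative.

*Proof of (a).* We use induction on $\rho$. If $\rho=0$, then $\mathcal F$ is empty and $g=1$. Otherwise, choose $a\in I\in\mathcal F$. Appending $I$ extends every chain in $\mathcal F_{\{a\}}$, so this family has height at most $\rho-1$. By nonnegativity, $g\le2g_{\{a\}}\le2^\rho$. ∎

*Proof of (b).* We find two coordinates whose removal lowers the height by two, while costing little more than one factor of two in the maximum.

Say that a set *separates* two coordinates if it contains exactly one of them. Let $A_0\subseteq\bigcup\mathcal F$ be a maximal set of coordinates, every two of which are separated by some member of $\mathcal F$. A member of $\mathcal F$ is determined by its intersection with $A_0$, and hence $|A_0|\ge\log K$.

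Start with $A=A_0$. As long as some $I\in\mathcal F$ meets $A$ and satisfies $|A\setminus I|\ge|A|^{1/3}$, replace $A$ by $A\setminus I$. Each chosen set meets the current $A$, which is disjoint from all previously chosen sets. The chosen sets therefore form a chain, and the process stops within $\ell$ steps. At the end,
$$|A|\ge(\log K)^{3^{-\ell}},$$
and every $I\in\mathcal F$ either avoids $A$ or omits fewer than $D\triangleq|A|^{1/3}$ of its elements.

Choose $t\triangleq\lfloor|A|/2\rfloor$ disjoint pairs in $A$. Every $I\in\mathcal F$ separates fewer than $D$ of them. Let $\mathbf u^*$ be a point at which $g$ is maximal. For $\mathbf z\in\{0,1\}^t$, let $G(\mathbf z)$ be the value of $g$ at the point obtained from $\mathbf u^*$ by negating both coordinates of each pair $j$ with $z_j=1$. Negating a pair changes $\chi_I$ only if $I$ separates it. Hence $G$ has degree at most $D$.

Let $p$ be a polynomial of degree at most $D$ such that $p(i)$ is the average of $G$ over the vectors of weight $i$. Then $0\le p(i)\le p(0)=g(\mathbf u^*)$ for $i=0,\ldots,t$. If $\Lambda\triangleq\max_{[0,t]}|p'|$, then $p$ maps $[0,t]$ into $[-\Lambda/2,\,p(0)+\Lambda/2]$. Markov's polynomial inequality gives $\Lambda\le D^2(p(0)+\Lambda)/t$. For large $K$ we have $t>D^2$, and so
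$$p(1)\ge p(0)-\Lambda\ge(1-\zeta)\,p(0),\qquad\text{where }\zeta\triangleq\frac{D^2}{t-D^2}.$$
Thus negating some single pair $\{a,b\}$ leaves a value of at least $(1-\zeta)g(\mathbf u^*)$. By nonnegativity,
$$g_{\{a,b\}}(\mathbf u^*)\ge\frac{2-\zeta}{4}\,g(\mathbf u^*).$$

Some $I\in\mathcal F$ separates this pair, say $a\in I$ and $b\notin I$, and some $I'\in\mathcal F$ contains $b$. Appending $I$ and then $I'$ extends every chain in $\mathcal F_{\{a,b\}}$, so this family has height at most $\rho-2$. By part (a), $g_{\{a,b\}}\le2^{\rho-2}$.

Finally, $\zeta\to0$ as $|A|\to\infty$. Taking $K$ large in terms of $\ell$ and $\kappa$ therefore ensures that $2-\zeta\ge2/\kappa$, and then $g(\mathbf u^*)\le2^\rho/(2-\zeta)\le\kappa2^{\rho-1}$. ∎

## Appendix B. Probabilistic Analysis for Quadratic Residues

*Proof of Theorem 2.* The upper bound holds since there are $q$ hypotheses. For the lower bound, let $C_0$ be a large absolute constant, let $q$ be large, and put
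$$L\triangleq\log q,\qquad m\triangleq2\lfloor L/200\rfloor,\qquad k\triangleq\lfloor L-\log(C_0L)\rfloor,\qquad\lambda\triangleq q/2^k\ge C_0L.$$

*Choice of points.* There are disjoint sets $\Omega_1,\ldots,\Omega_k\subseteq\mathbb F_q$ of size $\lfloor q/k\rfloor$ such that
$$\Big|\mathbb E_{x\in\Omega_i}\prod_{a\in B}h_a(x)\Big|\le q^{-0.49}\qquad\text{for all }i\in[k]\text{ and all }B\subseteq\mathbb F_q\text{ with }1\le|B|\le m.\tag{9}$$
Indeed, choose the sets at random. By (8) and Hoeffding's inequality, each of the $e^{O(L^2)}$ conditions fails with probability at most $2\exp(-\lfloor q/k\rfloor q^{-0.98}/8)$.

Fix such sets, and draw the points $x_i\in\Omega_i$ uniformly and independently, so that they are always distinct. Fix a labeling $\mathbf y$ and let $X$ be the number of hypotheses consistent with it. It suffices to show that $\Pr(X=0)=o(1/q)$.

*Factorial moments.* For $J\subseteq[k]$, let $N_J$ be the number of hypotheses that agree with the labels indexed by $J$. Given $N_J$, let $X_J$ be binomial with $N_J$ trials and success probability $2^{|J|-k}$. Thus $X_{[k]}=X$.

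For a tuple $\mathbf a$ of $j\le m$ distinct field elements, write the probability that all its hypotheses agree with $y_i$ at $x_i$ as $2^{-j}(1+e_i(\mathbf a))$. By (9), $|e_i(\mathbf a)|\le2^mq^{-0.49}\le q^{-0.48}$. Denoting falling factorials by $(t)_j$ and exchanging expectations as in (2), we have
$$\mathbb E(X_J)_j=2^{-jk}\sum_{\mathbf a}\prod_{i\in J}(1+e_i(\mathbf a)).\tag{10}$$

In the expansion of $\prod_{i=1}^k(1+e_i)$, the terms of degree at least three have total absolute value at most $\sum_{s\ge3}(kq^{-0.48})^s\le q^{-1.4}$. By substituting $e_i=(1+e_i)-1$, the terms of degree at most two can be written as $\sum_{|J|\le2}c_J\prod_{i\in J}(1+e_i)$. The coefficients $c_J$ depend only on $k$ and $J$, and satisfy $\sum|c_J|\le3k^2$. Since there are at most $q^j$ tuples, (10) implies that
$$\Big|\mathbb E(X)_j-\sum_{|J|\le2}c_J\,\mathbb E(X_J)_j\Big|\le\lambda^jq^{-1.4}\qquad\text{for }0\le j\le m.\tag{11}$$

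*The probability of an empty version space.* Let $\Phi(t)\triangleq(1-t/\lambda)^m=\sum_jb_j\,(t)_j$. As $m$ is even, $\Pr(X=0)\le\mathbb E\Phi(X)$. Powers of $t$ are nonnegative combinations of falling factorials, and a Poisson variable $Z$ of mean $\lambda$ has $\mathbb E(Z)_j=\lambda^j$. Therefore, for large $C_0$,
$$\sum_j|b_j|\lambda^j\le\mathbb E(1+Z/\lambda)^m\le3^m\le q^{0.02}.\tag{12}$$

Now let $|J|\le2$. The points are distinct, so Weil's bound, applied to sums over $a$, gives $N_J=2^{-|J|}q\,(1+O(q^{-1/2}))$. Hence the conditional mean of $X_J$ is always $\lambda(1+o(1))$, and
$$\|1-X_J/\lambda\|_m\le o(1)+C_1\big(\sqrt{2m/\lambda}+m/\lambda\big)\le2^{-400}$$
once $C_0$ is large enough. Since $m\ge L/200$, it follows that $\mathbb E\Phi(X_J)\le q^{-2}$. Together with (11) and (12), this gives
$$\Pr(X=0)\le3k^2q^{-2}+q^{-1.38}=o(1/q).$$
A union bound over the $2^k\le q$ labelings shows that $x_1,\ldots,x_k$ are shattered with probability $1-o(1)$. ∎
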